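# The complexity of the exact penalty factor in linear bilevel multiobjective programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the penalty that subtracts $K$ times the lower level duality gap from every upper level objective of a linear bilevel multiobjective program. The model is optimistic, the data are rational, the constraint region is compact, and the lower level reactions are weakly efficient. Let there be $q$ upper level objectives, $l$ lower level objectives and $p$ constraints, and let $N$ be the input length. The threshold above which all weighted versions of the penalized problem are exact can be computed in time $N^{O(p)}$. We show that the threshold $K_P$ for the vector problem itself behaves very differently. Deciding whether $K_P\le K$ is $\Pi_2^p$-complete, even when the weighted threshold is zero. We compute $K_P$ in time $N^{O(q(p+\min\{q,l\}))}$, using a homological covering test when $l<q$. Under the exponential time hypothesis, this exponent is optimal up to an absolute constant factor for all $q\ge2$ and $(p,l)\ne(1,1)$. In the remaining cases the two thresholds coincide.

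**Keywords:** linear bilevel multiobjective programming; duality gap; exact penalty; computational complexity; nerve theorem

## 1 Introduction

In a bilevel program, a leader optimizes over the reactions of a follower who solves an optimization problem of its own. When the data are linear and both players have several objectives, one obtains the linear bilevel multiobjective programming (LBMP) problem. Penalty functions are a standard way to reduce such problems to one level. Anandalingam and White [1] penalize the follower's duality gap in the scalar case. Bonnel and Morgan [2] and Ankhili and Mansouri [3] treat a follower with several objectives. Lv and Wan [4] allow several objectives at both levels and subtract $K$ times the gap from each objective of the leader. They argue from extreme points that a finite $K$ is exact. They then give one algorithm for the vector problem and another for a weighted sum of its objectives.

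The complexity results known to us concern a leader with one objective. The linear bilevel problem is NP-complete [5, 6], even with one leader variable, as shown by Sugishita and Carvalho [7]. Van Rossum and Dollevoet [8] prove NP-completeness of linear optimization over an efficient set. Ketkov and Prokopyev [9] give polynomial algorithms for a fixed number of follower constraints, and Buchheim and Duer [10] determine the parameterized complexity. The closest result on reformulation constants is that of Kleinert, Labbé, Plein and Schmidt [11], who show that two natural criteria for a correct big-$M$ are hard to verify.

The two algorithms of [4] use the same penalty, which suggests the following question. *If a factor is exact for every choice of the leader's weights, is it exact for the vector problem, and if not, how hard is it to find out?*

A three-variable example gives a negative answer to the first part. Our main results answer the second. Let $K_W$ and $K_P$ be the exactness thresholds for all weighted problems and for the vector problem, and put $r=\min\{q,l\}$. For rational data and a compact constraint region, we prove the following.

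- Deciding whether $K_P\le K$ is $\Pi_2^p$-complete. It stays hard for $q=2$, $l=1$, and also for a single constraint and no leader variables (Theorem 3.1). In the latter class $K_W$ is computable in polynomial time.
- $K_P$ can be computed in time $N^{O(q(p+r))}$ (Theorem 4.1).
- Under the exponential time hypothesis (ETH), the exponent $q(p+r)$ is optimal up to an absolute constant factor whenever $q\ge2$ and $(p,l)\ne(1,1)$ (Theorem 3.2).

Both lower bounds hold on instances with $K_W=0$. For fixed $p$, the exponent has the order of the product $q\min\{q,l\}$, whereas the exponent for $K_W$ depends on neither $q$ nor $l$. We have not found this question or these bounds in the literature.

Our approach treats exactness as a covering property in the leader's outcome space. For the lower bounds, we make the follower produce a Minkowski sum of unions of boxes. Here we use the classical fact from separable programming that strictly concave payoffs select adjacent breakpoints. We also store truth assignments in the digits of continuous variables, as is done in [7]. For the upper bound, a hyperplane arrangement gives the exponent $q(p+q)$. When $l<q$, we improve on it by detecting uncovered points through homology, an idea used for sensor networks by de Silva and Ghrist [12].

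Section 2 defines the thresholds and derives formulas for them. Section 3 proves the lower bounds. Section 4 contains the algorithms and an example, and Section 5 concludes.

## 2 The bilevel problem and its penalty thresholds

We consider the LBMP problem

$$
\begin{aligned}
\max_{x\ge0,\;y}\quad & F(x,y)=Cx+C'y\\
\text{s.t.}\quad & y \text{ is weakly efficient for } \max_{y\ge0}\{Dy : A_1x+A_2y\le b\},
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, $b\in\mathbb R^p$, $F$ has $q$ components and $D$ has $l$ rows. We allow $n=0$. The data are rational and have binary encoding length $N\ge n+m+p+q+l$. The symbol $e$ denotes a vector of ones. Constants in exponents are absolute throughout. Write $z=(x,y)$ and

$$
Z=\{z\ge0: A_1x+A_2y\le b\},\qquad
W=\{(\lambda,w)\ge0: e^T\lambda=1,\ w^TA_2\ge\lambda^TD\}.
$$

We always assume:

(A) $Z$ is nonempty and compact.

Then $W\neq\emptyset$ by duality. The vertex sets $Z_v$ and $W_v$ have at most $N^p$ and $N^{p+l}$ elements, and can be listed in time $N^{O(p)}$ and $N^{O(p+l)}$, respectively. For $z\in Z$ and $\omega=(\lambda,w)\in W$, put

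$$
\pi(z,\omega)=w^T(b-A_1x)-\lambda^TDy\ge0,\qquad
g(z)=\min_{\omega\in W}\pi(z,\omega)=\min_{\omega\in W_v}\pi(z,\omega).
$$

The function $g$ is concave and is evaluated by one linear program. It vanishes exactly when $y$ maximizes some $\lambda^TDy$ for the given $x$, that is, when $y$ is weakly efficient. Hence the feasible set of (1) is

$$
Z_0=\{z\in Z:g(z)=0\}=\bigcup_{\omega\in W_v}Z_\omega,\qquad Z_\omega=\{z\in Z:\pi(z,\omega)=0\},
$$

a nonempty union of faces of $Z$.

**Remark 2.1** The model in [4] is stated with efficient reactions, but the weights $\lambda$ there range over the closed simplex. The penalty therefore describes the weakly efficient reactions, and we use these in (1). For $l=1$ the two notions agree.

The vector and weighted penalized problems of [4] are

$$
P(K):\ \max_{Z\times W}\ F(z)-K\pi(z,\omega)e,\qquad
P(K,\mu):\ \max_{Z\times W}\ \mu^TF(z)-K\pi(z,\omega),
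$$

where $\mu>0$ and $e^T\mu=1$.

**Definition 2.1** A factor $K>0$ is *Pareto exact* if every Pareto optimal solution of $P(K)$ has $\pi=0$. It is *weight exact* if, for every $\mu$, every optimal solution of $P(K,\mu)$ has $\pi=0$. The infima of these two sets of factors are $K_P$ and $K_W$.

To describe the thresholds, define

$$
Y=F(Z_0)-\mathbb R^q_+,\qquad
\rho(u)=\min\{s:u-se\in Y\}=\min_{z\in Z_0}\max_i\,(u_i-F_i(z)).
$$

The function $\rho$ is continuous. Define $\bar\rho$ in the same way with $\operatorname{conv}Y$ in place of $Y$.

**Lemma 2.1** *In time $N^{O(p+q)}$ one can list a set $\mathcal A$ of affine functions, each of polynomial encoding length, such that $\rho(u)\in\{f(u):f\in\mathcal A\}$ for all $u$. For $u$ of polynomial length, $\rho(u)$ can be computed in time $N^{O(p+q)}$.*

*Proof* Add slack variables, so that $Z=\{\zeta\ge0:\bar A\zeta=b\}$ with $\bar A=(A_1,A_2,I)$ and $F=\bar F\zeta$. Let $Z(J)$ be the face of points with support in $J$. Then $\rho$ is the minimum, over the nonempty faces $Z(J)\subseteq Z_0$, of

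$$
\begin{aligned}
\rho_J(u)&=\min\{s:\zeta\in Z(J),\ \bar F\zeta+se\ge u\}\\
&=\max\{\mu^Tu-b^T\xi:\ \mu\ge0,\ e^T\mu=1,\ \xi^T\bar A_j\ge\mu^T\bar F_j\ (j\in J)\},
\end{aligned}
$$

where $j$ indexes columns.

Consider the list of all equations $\mu_i=0$ and $\xi^T\bar A_j=\mu^T\bar F_j$, for all $i$ and $j$. It has at most $N$ members, and it has rank $p+q$ because of the slack columns. The maximum above is attained on a minimal face. This is an affine space defined by $e^T\mu=1$ and some equations of the list. By adding further equations of the list, we find a maximizer that is the unique solution of $e^T\mu=1$ and $p+q-1$ listed equations. Let $\mathcal A$ consist of the functions $\mu^Tu-b^T\xi$ for all such unique solutions.

A basic optimal solution of the minimization problem has at most $p+q$ positive entries of $\zeta$. Thus only sets with $|J|\le p+q$ are needed to evaluate $\rho$. Since $g$ is concave and nonnegative, $Z(J)\subseteq Z_0$ holds exactly when $g$ vanishes at a relative interior point of $Z(J)$. This is tested by linear programming. □

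The first proposition includes the finiteness of the exact factor asserted in [4]. Its proof has to use points outside $Z_v$, as Example 1 will show.

**Proposition 2.1** *Every $K>K_P$ is Pareto exact. For $K\ge0$, we have $K_P\le K$ if and only if*

$$
F(z)-Kg(z)e\in Y\quad\text{for all } z\in Z. \tag{2}
$$

*The number $K_P$ is rational and has encoding length polynomial in $N$. If (2) fails, it fails at a point of encoding length polynomial in $N$.*

*Proof* Subdivide $Z$ by all hyperplanes of the form $f(F(z))=f'(F(z))$ with $f,f'\in\mathcal A$, or $\pi(z,\omega)=\pi(z,\omega')$ with $\omega,\omega'\in W_v$. On the relative interior of a cell, two functions $f\circ F$ either agree everywhere or differ everywhere. By continuity, $\rho\circ F$ is affine on each cell, and so is $g$. The set $V$ of vertices of the cells consists of points of polynomial length.

Condition (2) says that $\rho\circ F\le Kg$ on $Z$, and it suffices to check this on $V$. Since $\rho\circ F\le0$ on $Z_0$, the condition is equivalent to $K\ge K_0$, where

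$$
K_0=\max\bigl(\{0\}\cup\{\rho(F(v))/g(v):v\in V\setminus Z_0\}\bigr).
$$

This number has polynomial length. It remains to show that $K_P=K_0$.

Let $K>K_0$ and $\pi(z,\omega)>0$. Then $F(z)-K\pi(z,\omega)e$ is smaller in every component than $F(z)-K_0g(z)e\in Y$. So $(z,\omega)$ is dominated by a point with zero gap, and $K$ is Pareto exact.

Conversely, let $K$ be Pareto exact. Given $z$, choose $\omega\in W_v$ with $\pi(z,\omega)=g(z)$. Maximize the sum of the objectives of $P(K)$ over the points of the compact set $Z\times W_v$ that are at least as good as $(z,\omega)$. A maximizer is Pareto optimal for $P(K)$, so it has zero gap. This proves (2), and hence $K\ge K_0$. □

**Proposition 2.2** *We have*

$$
K_W=\max\bigl(\{0\}\cup\{\bar\rho(F(v))/g(v):v\in Z_v\setminus Z_0\}\bigr)\le K_P,
$$

*and $K_W$ can be computed in time $N^{O(p)}$. If $q=1$ or $p=l=1$, then $K_W=K_P$.*

*Proof* For $K\ge0$, consider the condition

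$$
\mu^TF(z)-Kg(z)\le\max_{Z_0}\mu^TF\quad\text{for all } z\in Z \text{ and all weights }\mu.
$$

A weight exact factor satisfies it. If $K$ satisfies it, every larger factor is weight exact. By continuity in $\mu$ and separation, the condition says that $\bar\rho\circ F\le Kg$ on $Z$. Since $\bar\rho\circ F-Kg$ is convex, it suffices to check $Z_v$. This gives the formula, and $\bar\rho\le\rho$ gives the inequality.

We have $\operatorname{conv}Y=\operatorname{conv}F(Z_v\cap Z_0)-\mathbb R^q_+$. So each value of $\bar\rho$ is given by a linear program of size $N^{O(p)}$.

If $q=1$, then $Y$ is convex. If $p=l=1$, then $A_2>0$ by (A), so $W$ has one vertex and $Y$ is again convex. In both cases $\rho=\bar\rho$. □

## 3 Main results

The lower bounds start from a covering problem. An *integer box* is a product of closed intervals with integer endpoints, possibly of length zero.

COVER$(d,k)$: Given $k$ nonempty lists of integer boxes in $\mathbb R^d$, with unions $U_1,\dots,U_k$, and an integer box $B$ with nonempty interior, decide whether $B\subseteq U_1+\dots+U_k$.

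Let $L$ denote the input length. An integer box that meets an open unit cell of the lattice contains that cell. Consequently:

$$
\text{in a no-instance, some } u^*\in B \text{ has } \ell_\infty\text{-distance at least } \tfrac12 \text{ from } U_1+\dots+U_k. \tag{3}
$$

We use two external facts.

- The following problem is $\Sigma_2^p$-complete [13] (see also [14]). Given positive integers $a_1,\dots,a_k,S$ and $j\le k$, decide whether some integer in $[S,S+2^j)$ is not a subset sum of the $a_i$.
- The ETH [15] states that, for some $s_0>0$, no algorithm solves 3-SAT on $\nu$ variables in time $O(2^{s_0\nu})$.

**Lemma 3.1**

(i) *COVER is $\Pi_2^p$-hard for $d=1$ when $k$ is part of the input.*

(ii) *Assume the ETH and fix $d,k\ge1$. If COVER$(d,k)$ is solvable in time $O(L^\gamma)$ with $\gamma\ge1$, then $\gamma\ge s_0dk/9$.*

*Proof* (i) Take $U_i=\{0,a_i\}$ for $i\le k$, $U_{k+1}=[0,1]$ and $B=[S,S+2^j]$. Then $B$ is covered exactly when every integer in $[S,S+2^j)$ is a subset sum.

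(ii) Take a 3-CNF formula with $\nu$ variables and distinct, non-tautological clauses $c=1,\dots,R$. Put

$$
\kappa=\max\{1,\lfloor(k-1)/3\rfloor\},\qquad M=2^{\lceil\nu/(d\kappa)\rceil},\qquad B=[0,M^\kappa]^d.
$$

After adding dummy variables, binary expansion identifies the assignments with the points $a\in\{0,\dots,M^\kappa-1\}^d$. Let $V_c$ be the union of the cells $a+[0,1]^d$ for which $a$ falsifies clause $c$. The formula is unsatisfiable exactly when the sets $V_c$ cover $B$. Membership in $V_c$ restricts only a set $I_c$ of at most three coordinates.

If $k\le3$, then $\kappa=1$ and each $V_c$ is a union of at most $M^3$ integer boxes. Put all of them in the first list, and let the other lists be $\{0\}$.

Let $k\ge4$, so that $3\kappa\le k-1$ and $\kappa\ge k/6$. We write

$$
V_c=V_{c,1}+\dots+V_{c,k}
$$

as follows. The set $V_{c,k}$ is the box with side $[0,1]$ in the coordinates of $I_c$ and side $[0,M^\kappa]$ in the others. For every $i\in I_c$ and $0\le j<\kappa$, one further summand consists of the points $tM^je_i$. Here $e_i$ is a unit vector, and $t$ runs over the base-$M$ digits that are compatible, in place $j$ of coordinate $i$, with falsifying $c$. Unused summands are $\{0\}$. All summands lie in $B$.

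With $S=2kM^\kappa$, define

$$
U_j=\bigcup_c\,(V_{c,j}+ScR^je_1)\quad(j<k),\qquad
U_k=\bigcup_c\Bigl(V_{c,k}-Sc\sum_{j=1}^{k-1}R^je_1\Bigr).
$$

If clause $c_j$ is used in $U_j$, the total shift is $S\sum_{j<k}(c_j-c_k)R^je_1$. Since $|c_j-c_k|<R$, it vanishes only when all $c_j$ are equal. A nonzero shift has length at least $S$, and it moves the unshifted sum, which lies in $kB$, out of $B$. Hence $B\cap(U_1+\dots+U_k)=\bigcup_cV_c$.

In both cases the instance is written down in time $2^{9\nu/(dk)}\operatorname{poly}(\nu)$. An algorithm with $1\le\gamma<s_0dk/9$ would therefore contradict the ETH. □

The next lemma turns exactness into convexity of an outcome set. Constant terms in the objectives of either player do not affect the thresholds, so we may use affine objectives.

**Lemma 3.2** *Let $G:Z\to\mathbb R^{d'}$ and $h:Z\to\mathbb R$ be affine, with $h\le0$. Give the leader the $d'+1$ objectives*

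$$
F=(G+he,\ -e^TG+h),
$$

*and put $E=\{G(z):z\in Z_0,\ h(z)=0\}$. If $G(Z)\subseteq\operatorname{conv}E$, then $K_W=0$, and $K_P=0$ if and only if $E$ is convex.*

*Proof* Let $\Phi(u)=(u,-e^Tu)$. Then $F(z)\le\Phi(G(z))$ on $Z$, and $\Phi(E)\subseteq F(Z_0)$. Hence $F(Z)\subseteq\operatorname{conv}Y$, which gives $K_W=0$. If $E$ is convex, then $F(Z)\subseteq Y$, which gives $K_P=0$.

Conversely, let $K_P=0$ and $u\in\operatorname{conv}E$. By convexity of $Z$, some $z\in Z$ has $G(z)=u$ and $h(z)=0$. By (2), some $z'\in Z_0$ satisfies $F(z')\ge\Phi(u)$. Summing the components gives $(d'+1)h(z')\ge0$. Thus $h(z')=0$ and equality holds in every component. So $u=G(z')\in E$. □

We now give two reductions. In the first, each summand of COVER costs two constraints. In the second, it costs two objectives of the follower and one of the leader. The need for objectives at both levels is the source of the term $\min\{q,l\}$.

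**Lemma 3.3** *From an instance of COVER$(d,k)$ one can construct, in time $(2^dL)^{O(1)}$, a problem (1) that satisfies (A) and has $K_W=0$. It has $K_P=0$ for a yes-instance and $K_P>1$ for a no-instance. Its dimensions can be chosen as either*

(a) $q=d+1$, $l=1$, $p=2k+2$, *or*

(b) $q=d+k$, $l=2k+2$, $p=1$, $n=0$.

*For $k=1$, the number $2k+2$ may be replaced by $2$ in both cases.*

*Proof* It suffices to obtain $K_P>0$ for no-instances. Indeed, Proposition 2.1 then gives $K_P\ge2^{-N^{O(1)}}$. Multiplying $D$ by $\varepsilon>0$ keeps $Z_0$ and divides both thresholds by $\varepsilon$.

*Common part.* Each construction uses a box $B'\subset\mathbb R^{d'}$ with nonempty interior and a large simplex $T$ that contains $B'$ in its interior. Intersect $T$ with the $2d'$ closed outer half-spaces determined by the facets of $B'$. This gives polytopes $X_1,\dots,X_{2d'}$, each with at most $(d'+1)^2$ vertices. Their union is $T\setminus\operatorname{int}B'$, and their convex hull is $T$. We shall arrange that

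$$
G(Z)\subseteq T,\qquad E=X_1\cup\dots\cup X_{2d'}\cup E' \tag{4}
$$

for a compact set $E'$. Lemma 3.2 then gives $K_W=0$, and it shows that $K_P=0$ exactly when $B'\subseteq E'$.

A list of polytopes $Q_0,Q_2,\dots,Q_H$, with $H$ even, defines a *block* of items. Each item $t$ has a position $a_t\in\{0,\dots,H\}$ and an outcome $o_t$.

- At an even position $a$ there is one item for each vertex of $Q_a$, and its outcome is that vertex.
- At an odd position there is one item, called a *separator*, with outcome $0$.

Blocks $1,\dots,k$ come from the $k$ input lists. Block $0$ comes from the list $\{0\},X_1,\dots,X_{2d'}$, and its item at position $0$ is denoted by $*$. By repeating the last member of a list, we use the same $H$ for all blocks. The follower has a variable $y_t\ge0$ for each item, and

$$
G=\sum_t y_to_t,\qquad h=-\sum_{t\text{ separator}}y_t .
$$

If the support of $y$ in a block lies in two consecutive positions and $h=0$, then this support lies in one even position.

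*Construction (a).* Take $d'=d$ and $B'=B$, and let $T$ contain $\sum_i\operatorname{conv}(U_i\cup\{0\})$. The leader chooses $x_0,\dots,x_k\ge0$. The constraints are

$$
\sum_{t\in\text{block }0}y_t=1,\qquad
\sum_{t\in\text{block }i}y_t=y_*\ \ (1\le i\le k),\qquad
\sum_{t\in\text{block }i}a_ty_t+x_i\le H\ \ (0\le i\le k).
$$

Use each equation to eliminate one variable at position $0$ of its block. The nonnegativity of that variable becomes one inequality, so $p=2k+2$. Assumption (A) and the inclusion $G(Z)\subseteq T$ are immediate.

Let $\varphi(a)=a(2H-a)$, which is increasing and strictly concave on $[0,H]$. With $\Lambda=kH^2$, the follower maximizes

$$
\Lambda\sum_{t\in\text{block }0}\varphi(a_t)y_t+\sum_{i=1}^k\ \sum_{t\in\text{block }i}\varphi(a_t)y_t .
$$

Suppose that a feasible $y$ uses two items of one block at positions $a$ and $a'\ge a+2$. Move a small mass $\varepsilon$ from these items to items at positions $a+1$ and $a'-1$, respectively. This preserves the mass and the position sum of the block. It raises $\sum\varphi(a_t)y_t$ in that block by $2(a'-a-1)\varepsilon\ge2\varepsilon$.

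If the item $*$ loses mass, also multiply blocks $1,\dots,k$ by $(y_*-\varepsilon)/y_*$. This restores feasibility and costs at most $kH^2\varepsilon$, against a gain of at least $2\Lambda\varepsilon$. In all cases $y$ is not optimal.

Hence an optimal $y$ with $h=0$ uses at most one position in each block, and that position is even. If block $0$ uses a positive position, then $y_*=0$ and $G$ lies in some $X_j$. Otherwise $y_*=1$ and $G\in U_1+\dots+U_k$.

Conversely, choose even positions $a_1,\dots,a_k$, and set $x_0=H$ and $x_i=H-a_i$. This forces $y_*=1$. By Jensen's inequality and monotonicity, block $i$ then contributes at most $\varphi(a_i)$. So every feasible $y$ that uses the chosen positions is optimal.

Similarly, let $a>0$ be even, and set $x_0=H-a$ and $x_1=\dots=x_k=H$. Blocks $1,\dots,k$ then contribute zero, and every feasible $y$ supported at position $a$ of block $0$ is optimal. Thus (4) holds with $E'=U_1+\dots+U_k$, as required.

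*Construction (b).* Take $d'=d+k-1$. Before forming the blocks, enlarge each box of the first list by $[-\frac14,\frac14]^d$, and call the new union $U_1^+$. Then replace each box $Q$ of list $i$ by $(kQ)\times\{e_i\}$. Here $e_1,\dots,e_{k-1}$ are the unit vectors of $\mathbb R^{k-1}$, and $e_k=0$. Let $\Gamma\ge1$ bound the absolute values of the input coordinates, and put

$$
\eta=\frac1{8k^3\Gamma},\qquad B'=B\times\Bigl[\frac1k-\eta,\frac1k+\eta\Bigr]^{k-1}.
$$

Let $T$ contain the origin and all the new boxes. Delete the item $*$, and let $Z$ be the simplex $\sum_ty_t=1$, $y\ge0$. Eliminating one variable gives $p=1$ and $n=0$. Again $G(Z)\subseteq T$.

Consider the simplex

$$
\Psi=\{\psi=(\tau,\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k)\ge0:\ e^T\psi\le(2k+1)H^2\}.
$$

For $\psi\in\Psi$, give an item at position $a$ the *score*

$$
2a\alpha_i-a^2-\beta_i\quad\text{in block } i\ge1,\qquad
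\Lambda(2a\tau-a^2)\quad\text{in block }0.
$$

Here $\Lambda$ is an integer larger than the absolute values of all scores of the first kind on $\Psi$. The $2k+2$ rows of $D$ are the score vectors at the vertices of $\Psi$. Scores are affine in $\psi$. Hence $y\in Z_0$ exactly when, for some $\psi\in\Psi$, all items in the support of $y$ have maximum score.

By strict concavity in $a$, the maximizers in any one block lie in two consecutive positions. Moreover, an item of a block $i\ge1$ and an item of block $0$ at a position $a\ge2$ cannot both be maximizers. If they were, with common score $s$, the separator at position $1$ of block $0$ would have score

$$
\Lambda(2\tau-1)=\frac sa+\Lambda(a-1)\ge s-|s|+\Lambda>s.
$$

So a point of $Z_0$ with $h=0$ has one of two forms. Either it uses one even position of block $0$ and nothing else, or it avoids block $0$ and uses at most one even position of each other block.

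All such points belong to $Z_0$. For position $a$ of block $0$, take $\psi=(a,0,\dots,0)$. For positions $a_1,\dots,a_k$, take $\tau=0$, $\alpha_i=a_i$ and $\beta_i=a_i^2$. Writing $\theta_i$ for the mass of block $i$, we obtain (4) with

$$
E'=\Bigl\{\Bigl(\sum_{i=1}^k k\theta_iv_i,\ \theta_1,\dots,\theta_{k-1}\Bigr):\ \theta\ge0,\ e^T\theta=1,\ v_1\in U_1^+,\ v_i\in U_i\ (i\ge2)\Bigr\}.
$$

In a no-instance, the point $(u^*,\frac1k,\dots,\frac1k)\in B'$ is not in $E'$, by (3).

In a yes-instance, let $(u,\theta_1,\dots,\theta_{k-1})\in B'$ and put $\theta_k=1-\sum_{i<k}\theta_i$. Then $|k\theta_i-1|\le1/(8k\Gamma)$ for all $i$. Write $u=\sum_iv_i$ with $v_i\in U_i$, and replace $v_1$ by

$$
v_1-\frac1{k\theta_1}\sum_{i=1}^k(k\theta_i-1)v_i .
$$

The correction has $\ell_\infty$-norm at most $\frac87\cdot\frac18<\frac14$, so the new point lies in $U_1^+$. After the replacement, $\sum_ik\theta_iv_i=u$. Thus $B'\subseteq E'$.

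*The case $k=1$.* Take $B'=B$ and $T\supseteq U_1\cup\{0\}$. Use a single block, formed from the $X_j$ and the input boxes together, with $\sum_ty_t=1$. For (a), add the constraint $\sum_ta_ty_t+x\le H$ and use the payoff $\sum_t\varphi(a_t)y_t$. For (b), use the scores $2a\tau-a^2$ with $\tau\in[0,H]$. The arguments above give (4) with $E'=U_1$, now with $p=2$ in (a) and $l=2$ in (b).

Finally, each construction has $2^dL^{O(1)}$ items, and all its numbers can be chosen of length $L^{O(1)}$. This gives the time bound. □

**Theorem 3.1** *For rational problems (1) satisfying (A) and rational $K>0$, deciding whether $K_P\le K$ is $\Pi_2^p$-complete. It is $\Pi_2^p$-hard to distinguish $K_P=0$ from $K_P>1$ among problems with $K_W=0$, in each of the following classes:*

(i) $q=2$ *and* $l=1$;

(ii) $p=1$ *and* $n=0$.

*Proof* By Proposition 2.1, $K_P\le K$ holds exactly when $F(z)-Kg(z)e\in Y$ for all $z\in Z$ of a suitable polynomial length. Membership in $Y$ is in NP: guess $\omega\in W_v$ and solve a linear feasibility problem on $Z_\omega$. So the problem is in $\Pi_2^p$. Hardness follows from Lemma 3.1(i) and the two constructions of Lemma 3.3 with $d=1$. □

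**Theorem 3.2** *Assume the ETH. There is an absolute constant $\delta>0$ with the following property. Fix $q\ge2$ and $p,l\ge1$ with $(p,l)\ne(1,1)$. Suppose that an algorithm distinguishes $K_P=0$ from $K_P>1$, among problems with these dimensions that satisfy (A) and $K_W=0$, in time $O(N^\gamma)$ with $\gamma\ge1$. Then*

$$
\gamma\ge\delta\,q\,(p+\min\{q,l\}).
$$

*Proof* Repeating an objective of either player, or a constraint, changes neither threshold. We may therefore increase $q$, $l$ and $p$ freely. Put

$$
\bar p=\max\{p,r\}\ge2,\qquad k=\max\{1,\lfloor\bar p/2\rfloor-1\}.
$$

Then $k\ge\bar p/5$, and either $k=1$ or $2k+2\le\bar p$.

If $\bar p=p$, use Lemma 3.3(a) with $d=q-1$. Otherwise $\bar p=r$ and $k\le q/2$, and we use Lemma 3.3(b) with $d=q-k$. In both cases $d\ge q/2$, so

$$
dk\ge\frac{q\bar p}{10}\ge\frac{q(p+r)}{20}.
$$

The assumed algorithm solves COVER$(d,k)$ in time $O(L^{c_0\gamma})$ for an absolute constant $c_0\ge1$. Lemma 3.1(ii) gives the claim with $\delta=s_0/(180c_0)$. □

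**Remark 3.1** Both theorems also apply to approximating $K_P$ within any multiplicative factor. By (2), $K_P=0$ means that dropping the follower's optimality condition leaves the Pareto front unchanged. So the theorems apply to that question too.

**Remark 3.2** Class (ii) of Theorem 3.1 needs many objectives at both levels, unless the polynomial hierarchy collapses. For fixed $p$ and $l$, the set $W_v$ can be listed in polynomial time, so the problem is in coNP. For fixed $p$ and $q$, it is in P by Theorem 4.1 below.

## 4 Algorithms and a numerical example

We now match the exponent of Theorem 3.2. For $\omega\in W_v$, write

$$
F_\omega(z)=F(z)-K\pi(z,\omega)e,\qquad Y_\omega=F(Z_\omega)-\mathbb R^q_+ .
$$

The set $Y$ is the union of the convex sets $Y_\omega$, and it is closed under decreasing coordinates. Hence (2) is equivalent to

$$
F_\omega(Z)\subseteq Y\quad\text{for all }\omega\in W_v. \tag{5}
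$$

When $l\ge q$, listing $W_v$ may be too expensive, and we work with $g$ directly.

**Arrangement algorithm** (for $l\ge q$)

Step 0. List $Z_v$ and the set $\mathcal A$ of Lemma 2.1.

Step 1. For every simplex $\sigma$ spanned by at most $q+1$ affinely independent points of $Z_v$, subdivide $\sigma$ by the hyperplanes $f(F(z))=f'(F(z))$ with $f,f'\in\mathcal A$. List the vertices of the cells.

Step 2. Return the largest of $0$ and the ratios $\rho(F(v))/g(v)$ over the listed points with $g(v)>0$.

When $l<q$, we avoid computing the facets of the sets $Y_\omega$ and use only their intersection pattern. The *nerve* of a finite family of sets is the simplicial complex of its subfamilies with nonempty intersection. The nerve theorem [16] implies that a finite union of polytopes is homotopy equivalent to the nerve of the family. Below, $\tilde H$ is reduced homology over $\mathbb Z/2$, with $\tilde H_{-1}(\emptyset)\ne0$.

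**Lemma 4.1** *Let $\mathcal S$ be a family of simplices in $\mathbb R^q$ that is closed under taking nonempty faces. All its members lie in $Y$ if and only if $\tilde H_{\dim\sigma-1}(\sigma\cap Y)=0$ for every $\sigma\in\mathcal S$.*

*Proof* If $\sigma\subseteq Y$, then $\sigma\cap Y$ is contractible. For the converse, take a member $\sigma\not\subseteq Y$ of least dimension $j$. If $j=0$, then $\sigma\cap Y=\emptyset$. If $j\ge1$, the relative boundary $\partial\sigma$ lies in $Y$, and some relative interior point does not. Radial projection from that point retracts $\sigma\cap Y$ onto $\partial\sigma$. Hence the nonzero group $\tilde H_{j-1}(\partial\sigma)$ injects into $\tilde H_{j-1}(\sigma\cap Y)$. □

**Nerve algorithm** (for $l<q$ and a given rational $K\ge0$)

Step 0. List $Z_v$ and $W_v$. Let $\mathcal S$ consist of the simplices spanned by affinely independent subsets of $F_\omega(Z_v)$, for all $\omega\in W_v$.

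Step 1. For every $\sigma\in\mathcal S$ and every set $\Omega\subseteq W_v$ with $1\le|\Omega|\le q+1$, test the linear system

$$
u\in\sigma,\qquad z_\omega\in Z_\omega,\quad F(z_\omega)\ge u\quad(\omega\in\Omega).
$$

The feasible sets $\Omega$ form the $q$-skeleton of the nerve $\mathcal N_\sigma$ of the polytopes $\sigma\cap Y_\omega$.

Step 2. Compute $\tilde H_{\dim\sigma-1}(\mathcal N_\sigma)$ by Gaussian elimination. Report $K_P\le K$ if all these groups vanish, and $K_P>K$ otherwise.

**Theorem 4.1** *For rational problems (1) satisfying (A), the number $K_P$ can be computed exactly in time $N^{O(q(p+\min\{q,l\}))}$.*

*Proof* Let $l\ge q$. We first show that (2) holds on $Z$ if it holds on all the simplices of Step 1 of the arrangement algorithm. Given $z$, choose $\omega\in W_v$ with $\pi(z,\omega)=g(z)$. By Carathéodory's theorem in $\mathbb R^q$, some point $z'$ of one of these simplices satisfies $F_\omega(z')=F_\omega(z)$. Then

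$$
F(z)-Kg(z)e=F_\omega(z')\le F(z')-Kg(z')e\in Y,
$$

which proves the claim.

On each cell, $\rho\circ F$ is affine, so $\rho\circ F-Kg$ is convex. It therefore suffices to check the listed vertices, and Step 2 returns $K_P$. There are $N^{O(pq)}$ simplices and $N^{O(p+q)}$ hyperplanes. Each vertex is determined within its simplex by at most $q$ hyperplanes and facets. Together with Lemma 2.1, this gives time $N^{O(q(p+q))}$.

Let $l<q$. By Carathéodory's theorem, the union of $\mathcal S$ is the union of the sets $F_\omega(Z)$. The group in Step 2 depends only on the $q$-skeleton, because $\dim\sigma\le q$. So (5), Lemma 4.1 and the nerve theorem show that the nerve algorithm is correct.

We have $|\mathcal S|\le|W_v|\,(|Z_v|+1)^{q+1}$, and each skeleton has at most $(|W_v|+1)^{q+1}$ faces. For $K$ of polynomial length, every linear system has polynomial size. One test thus takes time $N^{O(q(p+l))}$. By Proposition 2.1, $K_P$ is a rational number of polynomial length. It is recovered from $N^{O(1)}$ tests by bisection and continued fractions [17]. □

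The following example, worked by hand, shows how the two thresholds separate and what the nerve algorithm detects.

**Example 1** Let $0<\varepsilon<\frac12$, and consider

$$
\begin{aligned}
\max\quad&(y_1,\ y_2)^T\\
\text{s.t.}\quad&\max_{y\ge0}\ \bigl(y_1+(\tfrac12+\varepsilon)y_3,\ \ y_2+(\tfrac12+\varepsilon)y_3\bigr)^T\\
&\text{s.t. } y_1+y_2+y_3\le1 .
\end{aligned}
$$

The vertices of $W$ have $\lambda_1\in\{0,\frac12-\varepsilon,\frac12+\varepsilon,1\}$. With $y_0=1-y_1-y_2-y_3$, we obtain

$$
g(y)=(\tfrac12+\varepsilon)y_0+2\varepsilon\min\{y_1,y_2\}.
$$

Hence $Y=\{u\le(1,0)\}\cup\{u\le(0,1)\}$ and $\rho(F(y))=\min\{y_1,y_2\}$. The only vertex of $Z$ outside $Z_0$ is the origin, and its outcome lies in $Y$. Therefore

$$
K_W=0,\qquad K_P=\frac1{2\varepsilon}.
$$

Every positive factor is exact for every weighted problem. Yet for $0<K<1/(2\varepsilon)$, the infeasible point $y=(\frac12,\frac12,0)$, paired with a minimizing $\omega$, is Pareto optimal for $P(K)$. Indeed, it is the only $y$ that maximizes the smaller of the two penalized objectives.

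For the vertex $\omega$ with $\lambda_1=\frac12+\varepsilon$, the family $\mathcal S$ contains the segment $\sigma$ from $(1,0)$ to $(-2\varepsilon K,\,1-2\varepsilon K)$. Both endpoints lie in $Y$ for every $K\ge0$. For $K<1/(2\varepsilon)$, however, $\sigma\cap Y$ has two components. Then $\tilde H_0(\mathcal N_\sigma)\neq0$, and the algorithm reports $K_P>K$.

## 5 Conclusion

Exactness of the duality gap penalty for all weighted problems is decided at the vertices of the constraint region. Exactness for the vector problem is a covering property, and deciding it is $\Pi_2^p$-complete even when all weighted problems are exact for every positive factor. Under the ETH, the best exponent for computing $K_P$ has order $q(p+\min\{q,l\})$, except when $q=1$ or $p=l=1$, where $K_P=K_W$. We have not optimized the constants in this exponent, and we have not treated upper level constraints that involve the follower's variables.
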